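# The Intrinsic Dimension Is the Price of a Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many function values are needed to minimize a convex function that is Lipschitz in a given norm after an unknown linear contraction. For every norm the answer is a product $mk$. The factor $k$, defined by Kolmogorov widths, is the number of gradients needed. The factor $m$, defined by Gaussian widths, is an intrinsic dimension that replaces the ambient dimension as the cost of one gradient. A single random subspace attains the bound, and no adaptive choice of directions improves it by more than logarithmic factors. We also show that stochastic subspace descent converges on nonsmooth convex functions at a rate independent of the ambient dimension. That rate is nearly optimal when only the radius and Gaussian width of the set of subgradients are known.

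## 1. Introduction

This paper concerns the unconstrained problem

$$\min_{x\in\mathbb R^d} f(x), \tag{1.1}$$

where $f$ is convex and Lipschitz, $d$ is large, and only function values or directional derivatives are available. Kozak, Becker, Doostan and Tenorio [1] studied stochastic subspace descent (SSD),

$$x_{t+1}=x_t-\alpha P_tP_t^\top\nabla f(x_t), \tag{1.2}$$

with random matrices $P_t\in\mathbb R^{d\times\ell}$. Their bounds lose a factor $d/\ell$ against gradient descent, which amounts to paying $d$ scalar measurements per gradient. Their experiments suggested that the true price is set by an intrinsic dimension, and they left the explanation open. They also raised the possibility of choosing directions adaptively, and proposed a variant that uses occasional full gradients.

We identify this price for nonsmooth convex objectives. Suppose that a minimizer lies in the unit ball and that all subgradients lie in a compact convex set $K=-K$. Write

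$$h_K(x)=\max_{g\in K}\langle g,x\rangle,\qquad \operatorname{rad}(K)=\max_{g\in K}\|g\|,\qquad w(K)=\big(\mathbb E\,h_K(\xi)^2\big)^{1/2},$$

where $\xi$ is standard Gaussian. For a subspace $E$, let $K/E$ be the orthogonal projection of $K$ onto $E^\perp$. Define

$$m_\varepsilon(K)=\min_E\Big\{\dim E+\frac{w(K/E)^2}{\varepsilon^2}\Big\},\qquad
k_\varepsilon(K)=\min_E\Big\{\dim E+\frac{\operatorname{rad}(K/E)^2}{\varepsilon^2}\Big\}. \tag{1.3}$$

When $K$ is known only up to a linear contraction, accuracy $\varepsilon$ takes about $k_\varepsilon$ gradients or about $m_\varepsilon k_\varepsilon$ function values. We prove both the upper and the lower bounds for every $K$. Two kinds of objective motivate this generality.

**Worst-case design.** The shape optimization problem in [1] minimizes the largest stress over a mesh. Maxima have kinks, so their intrinsic dimension cannot be read from a Hessian. The simplest convex model is a maximum of $n$ affine functions with slopes of norm at most one. Its gradients may span $\mathbb R^d$, yet $m_\varepsilon=O(\varepsilon^{-2}\log 2n)$.

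**Decaying sensitivities.** The output of a PDE often depends on every parameter, with sensitivities that decay along an unknown orthonormal basis. Then $K$ is an ellipsoid. If its semiaxes are $i^{-\beta}$ with $\beta>1/2$, we show that the optimal number of function values is $\varepsilon^{-1/\beta-2/(2\beta+1)}$ up to a factor $\log(1/\varepsilon)$, however fine the discretization.

### 1.1. Related work

**Optimization from function values.** For 1-Lipschitz convex functions, about $d\min\{d,\varepsilon^{-2}\}$ values suffice, up to logarithms [2, 3, 4]. Lower bounds for exact values were obtained by Kerger [5] and Zhang et al. [6], the latter matching this rate for randomized algorithms. Dorn et al. [7] describe these results, treat the smooth case, and transfer the lower bounds to other norms. Their bounds for arbitrary norms leave a gap, and their nonsmooth results require a feasible output. Our problem is unconstrained and the orientation of $K$ is unknown. The Euclidean rate is the case of our theorem in which $K$ is a ball.

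**Intrinsic dimension.** Yue et al. [8] give bounds for smooth objectives in terms of Hessian eigenvalues. Ghosh et al. [9] analyze SSD on smooth functions of a few linear combinations of the variables. Random embeddings were used for functions of few linear combinations in [10], and Gaussian widths were used to predict when a random subspace meets a sublevel set in [11]. Decay of subgradients away from low-dimensional subspaces gives dimension-free bounds in private optimization [12].

**First-order complexity.** Bullins et al. [13] study gradient complexity for general pairs of feasible and subgradient sets through sequential fat-shattering. The first-order half of our theorem is close to that work, and we claim no priority for it. Our main contribution is the matching product bound for scalar queries.

**Borrowed techniques.** The upper bound combines a random embedding with the center-of-gravity method, using a Gaussian prior as in Bayes point classifiers [14]. Finite differences at a randomly perturbed point come from [4]. Maxima of random linear functions as hard instances, and the squared norm of a posterior mean as a measure of progress, come from [6]. We give a self-contained version based on the rectangle property of communication protocols [15]. The halving argument in Lemma A.4 follows a method of Milman and Pisier [16].

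### 1.2. Structure of this document and contributions

Section 2.1 states the product law and the algorithm that attains it. Section 2.2 gives a dimension-free rate for (1.2) and a nearly matching lower bound. Section 3 evaluates the law on examples. All proofs are in the Appendix.

Vector norms are Euclidean and matrix norms are operator norms unless marked otherwise. The unit ball of $\mathbb R^j$ is $\mathbb B^j$, and $\Pi_E$ is the orthogonal projection onto $E$. The letters $c,C$ denote positive absolute constants whose values may change.

## 2. Main results

### 2.1. The product law

Fix a symmetric convex body $K\subset\mathbb R^n$ and put $L=\operatorname{rad}(K)$.

**Assumptions.**

- **(A1)** $f:\mathbb R^d\to\mathbb R$ is convex and attains its minimum $f_*$ at a point $x_*$ with $\|x_*\|\le1$.
- **(A2)** Every subgradient of $f$ lies in $AK$, for some unknown $A\in\mathbb R^{d\times n}$ with $\|A\|\le1$.

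For example, (A2) holds if $f(x)=\varphi(A^\top x)$, where $\varphi$ is convex and 1-Lipschitz in the norm $h_K$. Every norm has this form. For a minimizer of norm at most $R$, replace $\varepsilon$ by $\varepsilon/R$ throughout.

An instance consists of $f$ and a Borel selection $g(x)\in\partial f(x)$. A *gradient query* at $x$ returns $f(x)$ and $g(x)$. A *scalar query* at $(x,v)$ returns $f(x)$ and $\langle g(x),v\rangle$. Answers are exact and query points are unrestricted.

Algorithms are randomized Borel procedures with fixed query budgets, and only queries are counted. An algorithm *succeeds* on an instance if, with probability at least $2/3$, it returns $x\in\mathbb R^d$ with $f(x)\le f_*+\varepsilon$. Let $G_\varepsilon(K)$ and $N_\varepsilon(K)$ be the least numbers of gradient queries and scalar queries, respectively, that suffice on all instances satisfying (A1) and (A2).

**Theorem 2.1 (Product law).** *Let $d\ge n$ and $0<\varepsilon\le L/20$. Put $m=m_\varepsilon(K)$ and $k=k_\varepsilon(K)$. Then*

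$$c\,k\le G_\varepsilon(K)\le C\,k\log\frac L\varepsilon,\qquad\quad
\frac{c\,mk}{\log^5(2n)}\le N_\varepsilon(K)\le C\,mk\log\frac L\varepsilon .$$

*Moreover, $N_\varepsilon(K)\ge ck^2/\log(2k)$. The upper bounds hold for every $d$, and the one for $N_\varepsilon(K)$ uses function values only.*

The upper bound is attained by Algorithm 1, in which $C_0$ is a sufficiently large absolute constant.

> **Algorithm 1: Gaussian cuts in a random subspace**
>
> **Inputs:** $\varepsilon,L,m,k$.
>
> **Initialize:** Set $\ell=\lceil160m\rceil$, $\tau=1/(1000\sqrt k)$, $T=\lceil C_0k\log(L/\varepsilon)\rceil$, $\eta=\varepsilon/(480L\sqrt\ell)$ and $\nu=\varepsilon\eta/(10^5L\ell T^2)$. Draw $P\in\mathbb R^{d\times\ell}$ with independent $\mathcal N(0,1/\ell)$ entries. Let $F(y)=f(Py)$ and $D_0=\mathbb R^\ell$.
>
> **For** $t=1,\dots,T$:
> 1. Let $y_t$ be the mean of $\mathcal N(0,\tau^2I)$ conditioned on $D_{t-1}$.
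> 2. Draw $y_t'$ uniformly from $y_t+[-\eta,\eta]^\ell$.
> 3. Form $g_t$ with entries $\big(F(y_t'+\nu e_i)-F(y_t')\big)/\nu$.
> 4. Set $D_t=D_{t-1}\cap\{y:\langle g_t,y-y_t\rangle\le0\}$.
>
> **Output:** the point $Py_t'$ with the smallest value of $f$.

The algorithm never uses the shape of $K$, and any upper bounds $m\ge k\ge1$ for the two quantities in (1.3) will do. If they are unknown, one can try pairs of powers of two in order of increasing product and keep the best point. This costs a further factor $O(\log(2mk))$.

Since the subspace is drawn before the first query, the lower bound shows that adapting it can save at most logarithmic factors in the worst case.

### 2.2. Stochastic subspace descent

We now return to (1.2), with $\nabla f(x_t)$ replaced by $g(x_t)$. Let the $P_t$ be independent, each equal to $\sqrt{d/\ell}$ times the first $\ell<d$ columns of a Haar orthogonal matrix. One iteration takes $\ell$ scalar queries. For numbers $w\ge L>0$, we replace (A2) by the following.

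- **(A2′)** Every subgradient of $f$ lies in some compact symmetric convex set $K\subset\mathbb R^d$ with $\operatorname{rad}(K)\le L$ and $w(K)\le w$.

**Theorem 2.2 (Dimension-free convergence of SSD).** *Assume (A1) and (A2′). Start (1.2) at $x_0=0$ with $\alpha=\big[T(L^2+8Lw\sqrt{T/\ell})\big]^{-1/2}$. The average $\bar x$ of $x_0,\dots,x_{T-1}$ satisfies*

$$\mathbb E f(\bar x)-f_*\le\frac{L}{\sqrt T}+\frac{3\sqrt{Lw}}{(T\ell)^{1/4}} .$$

Thus $O(L^2w^2/\varepsilon^4)$ scalar queries suffice for every $\ell\le w^2/\varepsilon^2$. At the upper end of this range, SSD needs only $O(L^2/\varepsilon^2)$ iterations, as the full subgradient method does.

The distribution of $P_t$ matters. If $f$ depends on one coordinate, random block-coordinate descent waits $d/\ell$ iterations on average before it moves.

**Theorem 2.3 (Optimality of SSD).** *Let $0<\varepsilon\le cL$ and $d\ge w^2/\varepsilon^2$. An algorithm that succeeds on all instances satisfying (A1) and (A2′) needs at least*

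$$\frac{c\,L^2w^2}{\varepsilon^4\log^2(L/\varepsilon)}$$

*scalar queries. This remains true if it may also make $cL^2/\big(\varepsilon^2\log(L/\varepsilon)\big)$ gradient queries.*

The last statement applies to control variates built from occasional full gradients, such as those in [1]. On this class they save at most logarithmic factors until the gradients are almost numerous enough to solve the problem alone.

## 3. Examples

### 3.1. Euclidean and maximum norms

For $K=\mathbb B^n$ and $\varepsilon\le1$, we have $m=n$ and $k=\min\{n,\varepsilon^{-2}\}$. The case $n=d$ gives the known Euclidean rate. The case $n<d$ covers functions of $n$ unknown linear combinations of the variables.

If $K$ is the $\ell_1$ ball, then $h_K$ is the maximum norm. Averaging over the vertices gives $\operatorname{rad}(K/E)^2\ge1-\dim E/n$. Hence, for $n\ge\varepsilon^{-2}$,

$$k=\varepsilon^{-2},\qquad \varepsilon^{-2}\le m\le C\varepsilon^{-2}\log(2n).$$

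The complexity is $\varepsilon^{-4}$ up to logarithmic factors. By Theorem 2.2, SSD minimizes any maximum of $n$ affine functions that satisfies (A1) and has slopes of norm at most one with $O(\varepsilon^{-4}\log 2n)$ scalar queries, in any dimension.

### 3.2. Decaying sensitivities

For power-law decay, the logarithms of the dimension disappear from the lower bound.

**Theorem 3.1 (Power-law decay).** *Let $K\subset\mathbb R^d$ be the ellipsoid with semiaxes $i^{-\beta}$, where $\beta>1/2$, and put $p=1/\beta+2/(2\beta+1)$. If $\varepsilon$ is sufficiently small in terms of $\beta$ and $d\ge\varepsilon^{-1/\beta}$, then*

$$\frac{c_\beta\,\varepsilon^{-p}}{\log(1/\varepsilon)}\le N_\varepsilon(K)\le C_\beta\,\varepsilon^{-p}\log(1/\varepsilon).$$

*The lower bound remains true if $c_\beta\,\varepsilon^{-2/(2\beta+1)}$ gradient queries are also allowed.*

### 3.3. Weak directions multiply the cost

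Let $K=\operatorname{conv}(\mathbb B^s\cup\varepsilon\mathbb B^n)$ with $s\le\min\{n,\varepsilon^{-2}\}$. The first ball alone has complexity about $s^2$. The second alone requires no queries, since the origin is already $\varepsilon$-optimal.

For their convex hull, $m=n$ and $s\le k\le s+1$, so the complexity is about $ns$. The weak directions barely affect a gradient method, but they raise the price of each gradient from $s$ to $n$.

## 4. Conclusions

For nonsmooth convex optimization under (A1) and (A2), a gradient is worth $m_\varepsilon(K)$ function values, up to logarithmic factors and whatever the norm. This gives a precise form to the intrinsic-dimension effect observed in [1]. When only the radius and width are known, the recursion (1.2) is already nearly optimal.

These guarantees concern function values, and the output need not be close to $x_*$. They do not cover the nonconvex experiments of [1], nor do they determine the complexity of classes with a prescribed smoothness constant. We also leave open whether the powers of $\log n$ in Theorem 2.1 can be removed, and whether its lower bound on $N_\varepsilon(K)$ survives $ck$ additional gradient queries for every $K$.

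## Appendix A. Proofs of main results

### Known results

**(K1)** For a log-concave probability density, every halfspace containing the mean has probability at least $1/e$ [17].

**(K2)** For centered jointly Gaussian variables, $\mathbb P(|X_t|\le a\text{ for all }t)\ge\prod_t\mathbb P(|X_t|\le a)$ [18].

**(K3)** Let $Z$ be a $q\times j$ standard Gaussian matrix.

- For compact symmetric convex $K\subset\mathbb R^j$, we have $\mathbb E\operatorname{rad}(ZK)\le\sqrt q\operatorname{rad}(K)+w(K)$ [19].
- If $q\le j$, all singular values of $Z$ are within $\sqrt q+a$ of $\sqrt j$ with probability at least $1-2e^{-a^2/2}$ [20].
- If $j>q+1$, the inverse Wishart formula gives $\mathbb E(ZZ^\top)^{-1}=I/(j-q-1)$.

**(K4)** A nonzero matrix $\Gamma$ with $t$ columns has a set of $\lfloor\|\Gamma\|_F^2/(4\|\Gamma\|^2)\rfloor$ columns whose smallest singular value is at least $\|\Gamma\|_F/(2\sqrt t)$ [21].

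**(K5)** For every norm $h$ on an $s$-dimensional Euclidean space, there is a positive definite $M$ such that $\mathbb E\,h(M\xi)^2=s$ and the body $U=\{z:h(Mz)\le1\}$ has $w(U)\le C\sqrt s\log(2s)$. This is the $\ell$-position estimate of Figiel, Tomczak-Jaegermann and Pisier [16, Chapter 3].

**(K6)** For every symmetric convex body $U$ and integer $a\ge1$, some subspace $H$ of codimension at most $a$ has $\operatorname{rad}(U\cap H)\le Cw(U)/\sqrt a$ [22].

We also use some elementary facts. By Jensen's inequality, $\mathbb E\,h_K(\zeta)^2$ increases with the covariance of a centered Gaussian $\zeta$. Hence $w(AK)\le w(K)$ when $\|A\|\le1$. Since $(AK)/(AE)$ is the image of $K/E$ under a contraction, neither quantity in (1.3) increases under contractions. Finally, $\operatorname{rad}(K)\le w(K)$, so $1\le k\le m\le n$ when $\varepsilon\le L$.

### Proof of Theorem 2.1: upper bounds

**Lemma A.1 (Number of cuts).** *Let $\gamma=\mathcal N(0,\tau^2I)$. Given vectors $g_1,\dots,g_T$, define $y_t$ and $D_t$ by steps 1 and 4 of Algorithm 1. Suppose that a point $y_*$, a subspace $E$ of dimension at most $k$, and numbers $\Lambda,\delta>0$ satisfy*

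$$\|g_t\|\le\Lambda,\qquad \operatorname{dist}(g_t,E)\le\frac{\delta}{4\tau},\qquad \langle g_t,y_t-y_*\rangle\ge\delta\qquad(t\le T).$$

*Then $T\le C\big[\|y_*\|^2/\tau^2+k\log(2+\Lambda\tau\sqrt k/\delta)\big]$.*

*Proof.* Each $g_t$ is nonzero, so (K1) gives $\gamma(D_T)\le(1-1/e)^T$.

The set $D_T$ contains $y_*+W$, where $W=\{z:|\langle g_t,z\rangle|\le\delta\text{ for all }t\}$. Since $W$ is symmetric,

$$\gamma(y_*+W)=e^{-\|y_*\|^2/2\tau^2}\int_W\cosh\big(\langle y_*,z\rangle/\tau^2\big)\,d\gamma(z)\ge e^{-\|y_*\|^2/2\tau^2}\gamma(W).$$

A point $z\sim\gamma$ lies in $W$ if two independent events occur.

The first is that each coordinate of $\Pi_Ez$, in an orthonormal basis of $E$, has magnitude at most $\delta/(2\Lambda\sqrt k)$. Its probability is at least $(2+\Lambda\tau\sqrt k/\delta)^{-Ck}$.

The second is that $|\langle\Pi_{E^\perp}g_t,z\rangle|\le\delta/2$ for all $t$. Each of these variables has standard deviation at most $\delta/4$, so by (K2) the probability is at least $0.95^T$.

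Because $0.95>1-1/e$, comparing the two bounds on $\gamma(D_T)$ proves the lemma. ∎

Replace $K$ by $AK\subset\mathbb R^d$. There are subspaces $E_1,E_2$ with

$$\dim E_1\le m,\quad w(K/E_1)\le\varepsilon\sqrt m,\qquad\quad \dim E_2\le k,\quad\operatorname{rad}(K/E_2)\le\varepsilon\sqrt k .$$

*Gradient queries.* Make the cuts in $\mathbb R^d$ with $g_t=g(y_t)$ and $\tau=1/(4\sqrt k)$. While $f(y_t)>f_*+\varepsilon$, convexity gives $\langle g_t,y_t-x_*\rangle\ge\varepsilon$. Lemma A.1 bounds the number of such steps by $Ck\log(L/\varepsilon)$.

We analyze Algorithm 1 in four steps.

*Step 1: the subspace contains a good point.* Put $E'=E_1+\operatorname{span}(x_*)$, and let $y_*$ be the least-norm solution of $\Pi_{E'}Py=x_*$. By (K3),

$$\mathbb E\|y_*\|^2=\frac{\ell\|x_*\|^2}{\ell-\dim E'-1}\le2 .$$

Conditional on $\Pi_{E'}P$, the vector $Py_*-x_*$ has the law of $\ell^{-1/2}\|y_*\|\,\Pi_{E'^\perp}\xi$. Since $w(K/E')\le w(K/E_1)$,

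$$\mathbb E\,h_K(Py_*-x_*)^2\le2\varepsilon^2m/\ell\le\varepsilon^2/80 .$$

Also, $F(y_*)-f_*\le h_K(Py_*-x_*)$. By Markov's inequality, each of the bounds

$$\|y_*\|\le7,\qquad F(y_*)\le f_*+\varepsilon/2 \tag{A.1}$$

fails with probability at most $1/20$.

*Step 2: sketched subgradients stay near a subspace.* For any $E$, the set $K/E$ lies in the sum of $K/(E+E_1)$ and a ball of radius $\operatorname{rad}(K/E)$ and dimension at most $m$. Therefore

$$w(K/E)\le\sqrt m\,\big(\operatorname{rad}(K/E)+\varepsilon\big),$$

and (K3) gives $\mathbb E\operatorname{rad}\big(P^\top(K/E)\big)\le2\operatorname{rad}(K/E)+\varepsilon$. Take $E=\{0\}$ and $E=E_2$. Each of the bounds

$$\operatorname{rad}(P^\top K)\le60L,\qquad \max_{g\in K}\operatorname{dist}(P^\top g,P^\top E_2)\le60\varepsilon\sqrt k \tag{A.2}$$

then fails with probability at most $1/20$. All subgradients of $F$ lie in $P^\top K$.

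*Step 3: finite differences are accurate.* Fix $P$ satisfying (A.1) and (A.2). Almost surely $F$ is differentiable at $y_t'$.

Fix all coordinates of $y_t'$ except the $i$th. Let $\psi(a)$ be the right partial derivative of $F$ in that coordinate at offset $a$ from $y_t$. It is nondecreasing and bounded in magnitude by $60L$. The error in the $i$th difference quotient lies between $0$ and $\psi(a+\nu)-\psi(a)$, and

$$\frac1{2\eta}\int_{-\eta}^{\eta}\big(\psi(a+\nu)-\psi(a)\big)\,da\le\frac{60L\nu}{\eta}.$$

Sum over $i$ and $t$ and apply Markov's inequality. With probability at least $19/20$,

$$\|g_t-\nabla F(y_t')\|\le\varepsilon/(64T)\qquad\text{for all }t\le T. \tag{A.3}$$

*Step 4: some iterate is good.* By (K1), $\gamma(D_{t-1})\ge e^{-T}$. Jensen's inequality gives $\exp\langle\theta,y_t\rangle\le\exp(T+\tau^2\|\theta\|^2/2)$ for every $\theta$. Hence $\|y_t\|\le\tau\sqrt{2T}$ and $\|y_t-y_*\|\le8T$.

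Suppose that (A.1)–(A.3) hold and that $F(y_t')>f_*+\varepsilon$ for every $t$. Then $\langle\nabla F(y_t'),y_t'-y_*\rangle>\varepsilon/2$, so

$$\langle g_t,y_t-y_*\rangle\ge\frac\varepsilon2-60L\eta\sqrt\ell-\frac{\varepsilon}{64T}\cdot8T=\frac\varepsilon4 .$$

Moreover, $\|g_t\|\le61L$ and $\operatorname{dist}(g_t,P^\top E_2)\le61\varepsilon\sqrt k\le\varepsilon/(16\tau)$. Lemma A.1 with $\delta=\varepsilon/4$ gives $T\le Ck\log(L/\varepsilon)$, a contradiction when $C_0$ is large.

The algorithm therefore returns an $\varepsilon$-optimal point with probability at least $3/4$. It uses $T(\ell+1)$ function values. ∎

### Proof of Theorem 2.1: lower bounds

We first analyze one family of functions and then embed it in every class.

Let $q\ge1$ and $j$ be integers with $100q\le j\le d$, and let $r>0$. Call a $q\times j$ matrix $B$, with rows $b_i$, *admissible* if its singular values lie in $[2\varepsilon\sqrt q,\,8\varepsilon\sqrt q]$. Define

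$$f_B(x)=\max\Big\{0,\ r(\|x\|-1),\ 2\varepsilon+\max_{i\le q}\langle b_i,x\rangle\Big\},\qquad x\in\mathbb R^j,$$

and extend it to $\mathbb R^d$ by ignoring the other coordinates. Its subgradients lie in the convex hull of the $b_i$ and $r\mathbb B^j$. If $B$ is admissible, the equations $\langle b_i,x\rangle=-2\varepsilon$ have a solution of norm at most one. Thus (A1) holds with $f_*=0$.

**Lemma A.2 (A hard family).** *An algorithm that succeeds on every admissible $f_B$ with at most $N$ scalar queries and $G$ gradient queries satisfies*

$$(N+G)\log(2q)+Gj+q\ \ge\ \frac{qj}{256(1+\varepsilon/r)^2}. \tag{A.4}$$

*In particular, if $r=\varepsilon$, $j\ge4096$ and $G\le q/8192$, then*

$$N\ge\frac{qj}{2048\log(2q)} . \tag{A.5}$$

*Proof.* Take $B=4\varepsilon\sqrt{q/j}\,Z$, where $Z$ is standard Gaussian with rows $z_i$. Call the least index maximizing $\langle z_i,x\rangle$ the *winner* at $x$. Select the winner's $b_i$ as the subgradient when the last term of $f_B$ is active. Otherwise select a fixed subgradient of the maximum of the other two terms.

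We strengthen the oracle so that it returns the winner $i$, together with $(\langle z_i,x\rangle,\langle z_i,v\rangle)$ for a scalar query and all of $z_i$ for a gradient query. These data determine the original answers.

Fix the algorithm's random seed. We may assume that it is defined on all histories, respects its budgets on each, and makes exactly $Q=N+G$ queries. Let $\mathcal T$ be the transcript and let $x$ consist of the first $j$ coordinates of the output. Put $u=-x/\|x\|$, with $u=0$ if $x=0$.

*Step 1: the rows remain independent given $\mathcal T$.* Suppose that their conditional law before a query at $x'$ is a product. The answer gives an index $i$ and a function of $z_i$ that determines $a=\langle z_i,x'\rangle$. Given the value of that function, $i$ is the winner exactly when

$$\langle z_l,x'\rangle<a\quad(l<i),\qquad\quad \langle z_l,x'\rangle\le a\quad(l>i).$$

The new law is therefore obtained by conditioning the $i$th factor on the reported value and every other factor on a halfspace. Almost surely each halfspace has positive probability. The result is again a product, and induction proves the claim.

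Let $\bar Z=\mathbb E[Z\mid\mathcal T]$, with rows $\bar z_i$. Conditional independence gives $\mathbb E\langle\bar z_i,\bar z_l\rangle=\mathbb E\langle z_i,z_l\rangle=0$ for $i\ne l$. It also makes conditional variances add. Hence

$$\mathbb E\Big\langle\sum_iz_i,u\Big\rangle^2
\le\mathbb E\Big\|\sum_i\bar z_i\Big\|^2+\sum_i\mathbb E\operatorname{Var}\big(\langle z_i,u\rangle\mid\mathcal T\big)
\le\mathbb E\|\bar Z\|_F^2+\mathbb E\|Zu\|^2. \tag{A.6}$$

*Step 2: both terms in (A.6) are small.* Let $Y=\bar Z/\|\bar Z\|_F$, with $Y=0$ if $\bar Z=0$. Fix a Borel version of $Y$ defined on all transcripts, with $\|Y\|_F\le1$.

For each sequence $\iota\in\{1,\dots,q\}^Q$, consider the fictitious run in which query $t$ is answered as though $\iota_t$ were the winner. At its end, compute $u$ and $Y$ from the fictitious transcript, and also measure $\langle Z,Y\rangle$ and all $\langle z_i,u\rangle$.

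This run consists of at most $D=2Q+Gj+q+1$ adaptive linear measurements of $Z$. Let $S_\iota$ be the squared norm of the projection of $Z$ onto their span. After Gram–Schmidt orthogonalization, each measurement either adds nothing or reveals a standard Gaussian independent of the past. Thus $\mathbb E e^{S_\iota/4}\le2^{D/2}$. For $S=\max_\iota S_\iota$, it follows that

$$\mathbb ES\le4\log\big(q^Q2^{D/2}\big)\le4\big(Q\log(2q)+Gj+q\big).$$

The actual run coincides with one of the fictitious runs, so $\|Zu\|^2\le S$ and $\langle Z,Y\rangle^2\le S$. Since $\|\bar Z\|_F=\mathbb E[\langle Z,Y\rangle\mid\mathcal T]$, we also have $\mathbb E\|\bar Z\|_F^2\le\mathbb ES$. Consequently,

$$\mathbb E\Big\langle\sum_iz_i,u\Big\rangle^2\le8\big(Q\log(2q)+Gj+q\big). \tag{A.7}$$

This bound persists after averaging over the seed.

*Step 3: success makes the left side large.* By (K3), $B$ is admissible with probability at least $1-2e^{-8}$. So $f_B(x)\le\varepsilon$ with probability at least $1/2$. In that event, $\|x\|\le1+\varepsilon/r$ and $\langle b_i,x\rangle\le-\varepsilon$ for all $i$. Therefore

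$$\Big\langle\sum_iz_i,u\Big\rangle\ge\frac{\sqrt{qj}}{4(1+\varepsilon/r)} .$$

Together with (A.7), this proves (A.4).

Under the additional hypotheses, the right side of (A.4) is $qj/1024$. Each of $G(j+\log2q)$ and $q$ is at most $qj/4096$, which gives (A.5). ∎

The next lemma finds room in $K$ for the vectors $b_i$, and the one after it finds room for the ball $r\mathbb B^j$.

**Lemma A.3 (Well-conditioned subgradients).** *If $k\ge16$, then $K$ contains $\lfloor k/16\rfloor$ vectors forming a matrix with smallest singular value at least $\varepsilon\sqrt k/6$.*

*Proof.* Put $t=\lfloor k/2\rfloor$ and $\sigma=\varepsilon\sqrt{k/2}$. By (1.3), $\operatorname{rad}(K/E)\ge\sigma$ whenever $\dim E\le t$.

Choose $t$ vectors in $K$ spanning a parallelepiped of maximal volume, and make them the columns of $\Gamma$. By maximality, each is at distance at least $\sigma$ from the span of the others. Hence $\operatorname{tr}(\Gamma^\top\Gamma)^{-1}\le t/\sigma^2$, so at least $t/2$ singular values are at least $\sigma/\sqrt2$.

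Truncate all singular values at $\sigma/\sqrt2$ to obtain $\Gamma'$. Then $\|\Gamma'\|^2=\sigma^2/2$ and $\|\Gamma'\|_F^2\ge t\sigma^2/4$. By (K4), some $\lfloor t/8\rfloor$ columns of $\Gamma'$ have smallest singular value at least $\sigma/4\ge\varepsilon\sqrt k/6$. The same holds for the corresponding columns of $\Gamma$, since $\|\Gamma a\|\ge\|\Gamma'a\|$ for all $a$. ∎

**Lemma A.4 (A Euclidean ball that avoids a subspace).** *Let $E\subset\mathbb R^n$ have dimension $q$, with $1\le q\le m/12000$. There are a subspace $J\subset E^\perp$ of dimension $j\ge m/8$ and a number $r_0>0$ such that*

$$jr_0^2\ge\frac{c\,\varepsilon^2m}{\log^4(2n)},\qquad\quad h_K(x+e)\ge r_0\|x\|\quad(x\in J,\ e\in E).$$

*Proof.* Consider any subspace $V\supset E$ of dimension $s>m/2$. Apply (K5) to $h_K$ on $V$ to obtain $M$ and $U$. Let $V^+$ be spanned by eigenvectors for the $\lceil s/2\rceil$ largest eigenvalues of $M^{-1}$, and let $\mu$ be the least of these eigenvalues. We derive two estimates in terms of $\mu$.

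First, put $V'=V^++E$ and $W=V\cap V'^\perp$. Then $\dim V'\le2s/3$. Since $W\perp V^+$, we have $\Pi_W\preceq\mu^2M^2$ on $V$, and therefore

$$\big(\mathbb E\,h_K(\Pi_W\xi)^2\big)^{1/2}\le\mu\sqrt s . \tag{A.8}$$

Second, put $E'=M^{-1}E$ and apply (K6) to $U/E'$ with $a=\lfloor s/8\rfloor$. This gives a subspace $H\subset V\cap E'^\perp$, of codimension at most $q+s/8$ in $V$, such that $\operatorname{rad}((U/E')\cap H)\le C\log(2n)$.

For nonzero $z\in H$ and any $e'\in E'$, the vector $(z+e')/h_K(Mz+Me')$ lies in $U$. Projecting it onto $E'^\perp$ shows that

$$\|z\|\le C\log(2n)\,h_K(Mz+Me').$$

The subspace $J=MH\cap V^+\cap E^\perp$ has dimension at least $s/2-s/8-2q\ge s/4$. Since $\|M^{-1}x\|\ge\mu\|x\|$ on $V^+$,

$$h_K(x+e)\ge\frac{\mu\,\|x\|}{C\log(2n)}\qquad(x\in J,\ e\in E). \tag{A.9}$$

Now start at $V_0=\mathbb R^n$ and set $V_{i+1}=V_i'$ until the dimension is at most $m/2$. This takes $I\le C\log(2n)$ steps. Write $s_i,\mu_i,W_i$ for the quantities at step $i$. The space $V_I^\perp$ is the orthogonal sum of the $W_i$. By (1.3), the triangle inequality and (A.8),

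$$\varepsilon\sqrt{m/2}\le w(K/V_I)\le\sum_{i<I}\mu_i\sqrt{s_i}.$$

Some step therefore has $\mu_i\sqrt{s_i}\ge c\varepsilon\sqrt m/\log(2n)$. At that step, (A.9) gives the required $J$ and $r_0$. ∎

*At least one query is needed.* The two functions $x\mapsto L\max\{0,1\pm x_1\}$ satisfy (A1) and (A2) and have no common $\varepsilon$-optimal point. Thus $G_\varepsilon(K),N_\varepsilon(K)\ge1$.

*Bounds in terms of $k$.* Let $q=\lfloor k/12000\rfloor$. If $q\le40$, the preceding bound suffices.

Otherwise put $j=100q$ and $r=\varepsilon$. Lemma A.3 supplies $g_1,\dots,g_{q+j}\in K$ with smallest singular value at least $18\varepsilon\sqrt q$. Given an admissible $B$, define $A$ to vanish on the orthogonal complement of their span and to satisfy

$$Ag_i=b_i\quad(i\le q),\qquad\quad Ag_{q+l}=\varepsilon\sqrt j\,e_l\quad(l\le j).$$

Then $\|A\|\le(8+10)/18=1$. The set $AK$ contains every $b_i$. It also contains $\operatorname{conv}\{\pm\varepsilon\sqrt j\,e_l\}$, and hence $\varepsilon\mathbb B^j$. So $f_B$ satisfies (A2).

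By (A.5), an algorithm with $N=0$ must have $G>q/8192$, and one with $G=0$ must have $N\ge cq^2/\log(2q)$. Thus

$$G_\varepsilon(K)\ge ck,\qquad N_\varepsilon(K)\ge ck^2/\log(2k). \tag{A.10}$$

*The product bound.* Let $C_1$ be a large absolute constant. If $m\le C_1\log^4(2n)$, the product bound follows from (A.10) and $1\le k\le n$. Assume otherwise, so that in particular $m\ge12000$.

Put $q=\max\{1,\lfloor k/12000\rfloor\}$. Then $k/24000\le q\le m/12000$. Choose $g_1,\dots,g_q\in K$ with smallest singular value at least $18\varepsilon\sqrt q$. Lemma A.3 provides them when $k\ge12000$. Otherwise $q=1$, and a vector of norm $L$ will do.

Let $E$ be their span and let $g_i^*\in E$ be the dual basis. Take $J,j,r_0$ from Lemma A.4, and identify $J$ isometrically with $\mathbb R^j\subset\mathbb R^d$. Note that $j\ge m/8\ge100q$. For an admissible $B$, define $A:\mathbb R^n\to J$ by

$$A^\top x=\tfrac12x+\sum_{i\le q}\langle b_i,x\rangle g_i^*\qquad(x\in J).$$

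Then $\|A\|\le\frac12+\frac8{18}<1$, and $Ag_i=b_i$ because $J\perp E$. Lemma A.4 gives

$$h_{AK}(x)=h_K(A^\top x)\ge\tfrac12r_0\|x\|\qquad(x\in J).$$

Thus $AK\supset r\mathbb B^j$ for $r=r_0/2$, and $f_B$ satisfies (A2). Applying (A.4) with $G=0$ yields

$$N_\varepsilon(K)\log(2q)+q\ge\frac q{1024}\min\Big\{j,\frac{jr^2}{\varepsilon^2}\Big\}\ge\frac{c\,qm}{\log^4(2n)} .$$

For $C_1$ large enough, the right side is at least $2q$. Since $k/24000\le q\le n$, we conclude that $N_\varepsilon(K)\ge c\,mk/\log^5(2n)$. ∎

### Proof of Theorem 2.2

Write $g_t=g(x_t)$, and define $\tilde x_{t+1}=\tilde x_t-\alpha g_t$ with $\tilde x_0=0$. Then

$$x_t-\tilde x_t=-\alpha\Delta_t,\qquad \Delta_t=\sum_{i<t}(P_iP_i^\top-I)g_i .$$

Convexity and the symmetry of $K$ give

$$f(x_t)-f_*\le\langle g_t,\tilde x_t-x_*\rangle+\alpha h_K(\Delta_t).$$

Expanding $\|\tilde x_{t+1}-x_*\|^2$ and summing over $t$, we obtain

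$$\mathbb Ef(\bar x)-f_*\le\frac1{2\alpha T}+\frac{\alpha L^2}2+\alpha\max_{t<T}\mathbb E\,h_K(\Delta_t). \tag{A.11}$$

Terms with $g_i=0$ contribute nothing to $\Delta_t$. For the others, put $s_i=\|P_i^\top g_i\|^2/\|g_i\|^2$. Conditional on the past, $\ell s_i/d$ has the $\operatorname{Beta}(\ell/2,(d-\ell)/2)$ distribution. Hence $s_i$ has mean one and variance at most $2/\ell$. By orthogonal invariance,

$$(P_iP_i^\top-I)g_i=(s_i-1)g_i+\rho_i\theta_i,\qquad \rho_i^2=\|g_i\|^2s_i(d/\ell-s_i).$$

Here $\theta_i$ is uniform on the unit sphere of $g_i^\perp$, given the past and $s_i$.

The parallel terms are martingale differences, so

$$\mathbb E\,h_K\Big(\sum_{i<t}(s_i-1)g_i\Big)\le L^2\sqrt{2T/\ell}. \tag{A.12}$$

For the perpendicular terms, fix $a>0$ and let $\Psi(z)=\mathbb E\,h_K(z+a\xi)$. This function is convex, dominates $h_K$, and has $\Psi(0)\le aw$. For $b\ge0$,

$$\mathbb E\,\Psi(z+b\xi)=\mathbb E\,h_K\big(z+\sqrt{a^2+b^2}\,\xi\big)\le\Psi(z)+\frac{wb^2}{2a}.$$

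Represent $\theta_i$ as the direction of the projection of a standard Gaussian $\xi$ onto $g_i^\perp$. Then $\mathbb E[\xi\mid\theta_i]=\kappa\theta_i$, where $\kappa$ is the mean length of a standard Gaussian in $\mathbb R^{d-1}$. In particular, $\kappa^2\ge2(d-1)/\pi\ge d/\pi$. Jensen's inequality gives

$$\mathbb E_{\theta_i}\Psi(z+\rho_i\theta_i)\le\Psi(z)+\frac{w\rho_i^2}{2a\kappa^2}\le\Psi(z)+\frac{\pi wL^2s_i}{2a\ell}.$$

Apply this successively to the partial sums and minimize over $a$. The result is

$$\mathbb E\,h_K\Big(\sum_{i<t}\rho_i\theta_i\Big)\le\min_{a>0}\Big(aw+\frac{\pi wL^2T}{2a\ell}\Big)=Lw\sqrt{2\pi T/\ell}.$$

Together with (A.12) and $L\le w$, this gives $\mathbb E\,h_K(\Delta_t)\le4Lw\sqrt{T/\ell}$. For the stated $\alpha$, the right side of (A.11) is at most

$$\Big(\frac{L^2+8Lw\sqrt{T/\ell}}T\Big)^{1/2}\le\frac L{\sqrt T}+\frac{3\sqrt{Lw}}{(T\ell)^{1/4}} .\qquad∎$$

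### Proof of Theorem 2.3

Use the family $f_B$ with

$$r=\varepsilon,\qquad j=\Big\lfloor\frac{w^2}{4\varepsilon^2}\Big\rfloor,\qquad q=\Big\lfloor\frac{c_1L^2}{\varepsilon^2\log(L/\varepsilon)}\Big\rfloor .$$

Its subgradients lie in $K_B=\operatorname{conv}(\{\pm b_i\}\cup\varepsilon\mathbb B^j)$. For admissible $B$, we have $\operatorname{rad}(K_B)\le8\varepsilon\sqrt q$. The standard bound on a maximum of Gaussians gives

$$w(K_B)\le\varepsilon\sqrt j+C\varepsilon\sqrt{q\log(2q)} .$$

For a small absolute constant $c_1$, these quantities are at most $L$ and $w$, respectively. Thus (A2′) holds.

If $\varepsilon/L$ is small enough, then $q\ge1$ and $\max\{100q,4096\}\le j\le d$. Both assertions now follow from (A.5). ∎

### Proof of Theorem 3.1

Take $E$ in (1.3) to be spanned by the leading axes. With $\lfloor\varepsilon^{-1/\beta}\rfloor$ axes we obtain $m\le C_\beta\varepsilon^{-1/\beta}$. With $\lfloor\varepsilon^{-2/(2\beta+1)}\rfloor$ axes we obtain $k\le2\varepsilon^{-2/(2\beta+1)}$. Theorem 2.1 gives the upper bound.

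For the lower bound, take

$$r=\varepsilon,\qquad j=\lfloor\varepsilon^{-1/\beta}\rfloor,\qquad q=\lfloor(8\varepsilon)^{-2/(2\beta+1)}\rfloor .$$

For small $\varepsilon$, we have $q\ge1$ and $j\ge\max\{100q,4096\}$. The $j$th semiaxis of $K$ is at least $\varepsilon$, and the $q$th is at least $8\varepsilon\sqrt q$.

Given an admissible $B$, choose an orthogonal map that sends the span of the first $q$ axes to the span of the $b_i$, and the span of the first $j$ axes to $\mathbb R^j$. The image of $K$ contains every $b_i$ and $\varepsilon\mathbb B^j$. Hence $f_B$ satisfies (A2), and (A.5) completes the proof. ∎

## References

[1] D. Kozak, S. Becker, A. Doostan, and L. Tenorio, *Stochastic subspace descent*, arXiv:1904.01145, 2019.

[2] J. C. Duchi, M. I. Jordan, M. J. Wainwright, and A. Wibisono, *Optimal rates for zero-order convex optimization: The power of two function evaluations*, IEEE Trans. Inform. Theory, 61 (2015).

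[3] V. Yu. Protasov, *Algorithms for approximate calculation of the minimum of a convex function from its values*, Math. Notes, 59 (1996).

[4] Y. T. Lee, A. Sidford, and S. Vempala, *Efficient convex optimization with membership oracles*, in COLT, 2018.

[5] P. Kerger, *Closing the oracle-complexity gap in derivative-free convex optimization*, preprint, 2026. See the account in [7].

[6] H. Zhang et al., *Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization*, preprint, 2026. See the account in [7].

[7] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov, *Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems*, arXiv:2610.00345, 2026.

[8] P. Yue, L. Yang, C. Fang, and Z. Lin, *Zeroth-order optimization with weak dimension dependency*, arXiv:2307.05753, 2023.

[9] S. Ghosh, C. Z. Q. Ng, P.-L. Poirion, and A. Takeda, *Gradient descent with stochastic subspaces via persistence of memory*, arXiv:2609.18416, 2026.

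[10] Z. Wang, F. Hutter, M. Zoghi, D. Matheson, and N. de Freitas, *Bayesian optimization in a billion dimensions via random embeddings*, J. Artificial Intelligence Res., 55 (2016).

[11] B. W. Larsen, S. Fort, N. Becker, and S. Ganguli, *How many degrees of freedom do we need to train deep networks: A loss landscape perspective*, in ICLR, 2022.

[12] X. Li et al., *When does differentially private learning not suffer in high dimensions?*, in NeurIPS, 2022.

[13] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina, *The first-order oracle complexity of Lipschitz convex optimization in nondual settings*, arXiv:2609.20687, 2026.

[14] R. Gilad-Bachrach, A. Navot, and N. Tishby, *Bayes and Tukey meet at the center point*, in COLT, 2004.

[15] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, *An information statistics approach to data stream and communication complexity*, J. Comput. System Sci., 68 (2004).

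[16] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[17] L. Lovász and S. Vempala, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, 30 (2007).

[18] Z. Šidák, *Rectangular confidence regions for the means of multivariate normal distributions*, J. Amer. Statist. Assoc., 62 (1967).

[19] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel J. Math., 50 (1985).

[20] K. R. Davidson and S.J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, 2001.

[21] D. A. Spielman and N. Srivastava, *An elementary proof of the restricted invertibility theorem*, Israel J. Math., 190 (2012).

[22] A. Pajor and N. Tomczak-Jaegermann, *Subspaces of small codimension of finite-dimensional Banach spaces*, Proc. Amer. Math. Soc., 97 (1986).
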